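# Bilevel Optimization via Approximate Implicit Differentiation: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate implicit differentiation with warm starts (AID-BiO) is a standard method for nonconvex-strongly-convex bilevel optimization. The leading theorem of Ji's 2021 thesis states that it reaches an $\epsilon$-accurate stationary point in $\mathcal O(\kappa^3\epsilon^{-1})$ outer iterations, where $\kappa$ is the inner condition number, with inner loops whose lengths do not depend on $\epsilon$. Existing analyses follow the errors of the two inner solvers through coupled recursions.

We give a short, self-contained proof that measures the whole state of the algorithm in one norm. In this norm the hypergradient error is at most the distance to the exact state, the exact state is Lipschitz in the outer variable, and the two inner loops together form one contraction. The theorem follows by adding two inequalities. The assumptions, stepsizes and loop lengths are those of the thesis, and the constants $64$ and $5$ in its bound become $16$ and $4$. We also show that the stated complexities hold without the factors $\log\kappa$ that the original proof suppresses.

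## 1. Introduction

Bilevel optimization is the common form of many problems in meta-learning and hyperparameter optimization. We consider

$$
\min_{x\in\mathbb R^p}\ \Phi(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y), \tag{1}
$$

where $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex. Evaluating the hypergradient $\nabla\Phi(x)$ requires the minimizer $y^*(x)$ and the solution of a linear system. AID-BiO approximates both with a fixed number of solver steps, and starts each solver from its previous output.

Ji's thesis [8] treats several bilevel settings. We take as its main theorem its first and headline result, Theorem 1, which also appears in Ji, Yang and Liang [10]. For a smoothness parameter $L_\Phi=\mathcal O(\kappa^3)$, the outer stepsize $1/(8L_\Phi)$ and suitable loop lengths, it states that

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{64L_\Phi(\Phi(x_0)-\inf\Phi)+5\Delta_0}{K}, \tag{2}
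$$

where $\Delta_0$ is the initial squared error of the two solvers. It also gives the resulting gradient, Jacobian-vector and Hessian-vector complexities.

The difficulty is a feedback loop: the solver errors perturb the outer step, and the outer step moves the targets of both solvers. The proof in [8] uses four lemmas, one of them quoted from [6]. It derives two coupled recursions, unrolls their sum over all past iterations, and rearranges the resulting double sum. Our aim is to avoid these steps.

**Table 1.** Comparison of analyses of warm-started implicit differentiation.

| Analysis | Tracking errors are described by | The argument is closed by |
|---|---|---|
| Ji [8] | two coupled recursions | unrolling and a double sum |
| Arbel and Mairal [1] | a $2\times2$ matrix recursion | a three-term energy with tuned weights |
| Dizon and Valkonen [5] | two coupled tracking inequalities | separate lemmas on scalar recurrences |
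| Zhou et al. [13] | two coupled unsquared recursions | a weighted sum, unrolled and then squared |
| This paper | one triangle inequality | adding its square to the descent inequality |

The works [1, 5, 13] address stochastic or single-loop settings that we do not treat.

**Main Contributions.** We first prove (2), with smaller constants, from a single norm on the triple $(x,y,v)$, where $v$ is the unknown of the linear system. The interaction between the two solvers is settled once, at a fixed $x$, so no coupled recursion arises. The smoothness of $\Phi$ needs no separate proof, because it is the composition of two properties of the norm. The only outside results we use are the implicit function theorem, the descent lemma and the textbook error bounds for conjugate gradients (CG).

We then settle the role of the logarithms. The thesis reports loop lengths $\Theta(\kappa)$ and $\Theta(\sqrt\kappa)$, while its explicit thresholds are larger by a factor $\log\kappa$. We show that $\lceil2\kappa\rceil$ gradient steps and $\lceil\sqrt\kappa\rceil$ CG steps give the reported complexities with no logarithm. For inequality (2) itself, we show that the logarithm in the number of gradient steps is necessary.

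### 1.1 Related Works

**Hypergradient estimates.** Ghadimi and Wang [6] proved the basic Lipschitz estimates for (1), and Grazzi et al. [7] bounded the error of approximate hypergradients. The two subtraction identities in our Lemma 2 are the standard ones behind such estimates. Ji et al. [9] extended the analysis of [8, 10] to other loop lengths, and their comparison table records the factor $\log\kappa$.

**Potential functions.** Adding a squared tracking error to the objective is a known device. So is paying for the motion of the target with the negative squared step in the descent inequality. See Chen, Sun and Yin [3], Arbel and Mairal [1] and Dagréou et al. [4]. We use both ideas.

**Weighted errors.** Choosing a weighted norm to turn coupled contractions into one contraction is classical; see [2]. The closest bilevel work is that of Zhou et al. [13] on a single-loop method. They keep the errors unsquared and combine them in a weighted sum, and the weights of our norm occur as coefficients in their bound on the hypergradient error. They still derive a recursion for each error, unroll, and invoke a separate smoothness lemma. Our contribution is that one norm on the full state replaces these steps.

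### 1.2 Organization of the Paper

Sections 2 and 3 give the algorithm and the assumptions. Section 4 states the results and checks that they contain Theorem 1 of [8], and Section 5 summarizes. All proofs are in Appendix A. The proof of (2) occupies Sections A.1–A.3.

## 2. Algorithm for Bilevel Optimization via AID

Write $z=(x,y)$, $H(z)=\nabla_y^2g(z)$ and $J(z)=\nabla_x\nabla_yg(z)\in\mathbb R^{p\times q}$. We call $u=(z,v)=(x,y,v)$, with $v\in\mathbb R^q$, a *state*, and define

$$
\bar v(z)=H(z)^{-1}\nabla_yf(z),\qquad h(u)=\nabla_xf(z)-J(z)v. \tag{3}
$$

> **Algorithm 1** (AID-BiO [8, 10]).
>
> **Input:** loop lengths $D,N\ge1$, stepsizes $\alpha,\beta$, and initial points $x_0,y_0,v_0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $(y_k^0,v_k^0)=(y_{k-1}^D,v_{k-1}^N)$, or $(y_0,v_0)$ if $k=0$.
> 2. For $t=1,\dots,D$, set $y_k^t=y_k^{t-1}-\alpha\nabla_yg(x_k,y_k^{t-1})$.
> 3. Obtain $v_k^N$ by $N$ steps of CG on $H(x_k,y_k^D)v=\nabla_yf(x_k,y_k^D)$, started at $v_k^0$.
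> 4. Set $u_k=(x_k,y_k^D,v_k^N)$ and $x_{k+1}=x_k-\beta h(u_k)$.

If CG reaches the exact solution early, it stays there. The *exact state* at $x$ is $u^*(x)=(z^*(x),v^*(x))$, where $z^*(x)=(x,y^*(x))$ and $v^*(x)=\bar v(z^*(x))$. The following standard fact explains step 4.

**Proposition 1.** *Under the assumptions of Section 3, $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=h(u^*(x))$.*

## 3. Definitions and Assumptions

We use the assumptions of [8]. Unmarked norms are Euclidean or spectral.

**Assumption 1.** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex. No convexity is required of $\Phi$.

**Assumption 2.** As functions of $z$, $f$ is $M$-Lipschitz, and $\nabla f$ and $\nabla g$ are $L$-Lipschitz.

**Assumption 3.** As functions of $z$, $J$ is $\tau$-Lipschitz and $H$ is $\rho$-Lipschitz.

Let $\kappa=L/\mu\ge1$. Assumptions 1 and 2 give, at every point,

$$
\|\nabla f\|\le M,\qquad\|J\|\le L,\qquad\mu I\preceq H\preceq LI,\qquad\|\bar v\|\le M/\mu. \tag{4}
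$$

The initial errors are

$$
\Delta_\Phi=\Phi(x_0)-\inf\Phi,\qquad\Delta_0=\|y_0-y^*(x_0)\|^2+\|v_0-v^*(x_0)\|^2 .
$$

We assume $\Delta_\Phi<\infty$, since (2) is trivial otherwise.

**Definition 1.** A point $x$ is *$\epsilon$-accurate stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$. We count the work needed for the iterates to include such a point. The numbers of partial gradients of $f$ and $g$ are $\mathrm{Gc}(f,\epsilon)$ and $\mathrm{Gc}(g,\epsilon)$. The numbers of products $Jv$ and $Hv$ are $\mathrm{JV}(g,\epsilon)$ and $\mathrm{HV}(g,\epsilon)$.

As in [8], the notation $\mathcal O(\cdot)$ displays the dependence on $\kappa$ and $\epsilon\in(0,1]$, and treats $L,M,\tau,\rho,\Delta_\Phi,\Delta_0$ as constants.

## 4. Convergence for AID-BiO

We keep the smoothness parameter exactly as printed in [8]:

$$
L_\Phi=L+\frac{2L^2+\tau M^2}{\mu}+\frac{\rho LM+L^3+\tau ML}{\mu^2}+\frac{\rho L^2M}{\mu^3}.
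$$

We also need two constants of order $\mathcal O(\kappa^2)$,

$$
c=\kappa+\frac{\rho M}{\mu^2},\qquad A=L+\frac{\tau M}{\mu}+Lc,
$$

and the contraction factors of the two solvers,

$$
\theta_y=(1-\alpha\mu)^D,\qquad\theta_v=\sqrt\kappa\,\min\Big\{2\gamma^N,\frac1{2N+1}\Big\},\qquad\text{where }\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

**Theorem 1 (AID-BiO).** *Let Assumptions 1–3 hold, and take $0<\alpha\le1/L$ and $\beta=1/(8L_\Phi)$. Choose $D,N$ so that $\theta_y\le\frac14$ and $\theta_v\le\frac34$, and put $\delta=(3A\theta_y)^2+(L\theta_v)^2$. Then, for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{16L_\Phi\Delta_\Phi+4\delta\Delta_0}{K}. \tag{5}
$$

*In particular, (2) holds whenever $\delta\le1$.*

Since $1-\alpha\mu\le e^{-\alpha\mu}$ and $\gamma\le e^{-2/\sqrt\kappa}$, the conditions on $\theta_y$, $\theta_v$ and $\delta$ all hold for

$$
D\ge\frac{\log(4+5A)}{\alpha\mu},\qquad N\ge\frac{\sqrt\kappa}{2}\log\big(3(1+L)\sqrt\kappa\big).
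$$

They also hold for all loop lengths allowed in [8]. The requirements in Appendix A.5 of [8] imply

$$
\theta_y\le\tfrac1{36},\qquad\kappa\gamma^{2N}\le\tfrac18,\qquad\Gamma\theta_y+6L^2\kappa\gamma^{2N}\le1,
$$

where $\Gamma=3L^2+3\tau^2M^2/\mu^2+6(1+\sqrt\kappa)^2L^2c^2\ge A^2$. (The threshold for $D$ there prints $1-\alpha$ for the factor $1-\alpha\mu$ used in its proof.) Hence $\theta_v^2\le4\kappa\gamma^{2N}\le\frac12<\frac9{16}$. Since $9\theta_y^2\le\theta_y$, we also get $\delta\le\Gamma\theta_y+4L^2\kappa\gamma^{2N}\le1$.

For $\alpha=1/L$, both our thresholds and those of [8] are of order $\kappa\log\kappa$ and $\sqrt\kappa\log\kappa$. Theorem 1 thus gives everything that the proof in [8] gives. The next result removes the logarithms from the complexities.

**Corollary 1.** *Let Assumptions 1–3 hold, and take $\alpha=1/L$, $\beta=1/(8L_\Phi)$, $D=\lceil2\kappa\rceil$ and $N=\lceil\sqrt\kappa\rceil$. Put $B=4\kappa M+L\sqrt{\Delta_0}$ and $m=\lceil\log_2(A/L)\rceil$. Then*

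$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{16L_\Phi\Delta_\Phi+4(m+1)B^2}{K}=\mathcal O\Big(\frac{\kappa^3}{K}\Big). \tag{6}
$$

*The complexities are as follows.*

- *Gradients:* $\mathrm{Gc}(f,\epsilon)=\mathcal O(\kappa^3\epsilon^{-1})$ *and* $\mathrm{Gc}(g,\epsilon)=\mathcal O(\kappa^4\epsilon^{-1})$.
- *Matrix-vector products:* $\mathrm{JV}(g,\epsilon)=\mathcal O(\kappa^3\epsilon^{-1})$ *and* $\mathrm{HV}(g,\epsilon)=\mathcal O(\kappa^{3.5}\epsilon^{-1})$.

These are the four complexities stated in [8]. Inequality (2), however, cannot hold in general with $D=\mathcal O(\kappa)$.

**Proposition 2.** *For every $\kappa\ge2$ there is a problem satisfying Assumptions 1–3 with the following property. If $0<\alpha\le1/L$, $\beta=1/(8L_\Phi)$, and (2) holds for all initial points and all $K$, then $D\ge\frac\kappa2\log\frac{\kappa}{322}$.*

## 5. Summary of Contributions

In a suitable norm, an iteration of AID-BiO is a contraction toward the exact state followed by an inexact gradient step. This reduces the convergence theorem of [8] to one triangle inequality and one descent inequality. The same two inequalities give the stated complexities without logarithmic factors.

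## Appendix A. Proofs

### A.1 Proof of Proposition 1

The map $\nabla_yg$ is continuously differentiable, $H$ is invertible, and $y^*(x)$ is the unique zero of $\nabla_yg(x,\cdot)$. By the implicit function theorem, $y^*$ is differentiable with Jacobian $-H^{-1}J^\top$ evaluated at $z^*(x)$. This matrix has norm at most $\kappa$ by (4). The chain rule gives $\nabla\Phi(x)=\nabla_xf-JH^{-1}\nabla_yf$ at $z^*(x)$, which is $h(u^*(x))$. ∎

### A.2 Supporting Lemmas

Throughout, Assumptions 1–3 hold and $0<\alpha\le1/L$. Given a state $u=(x',y,v)$ and a point $x$, run steps 2 and 3 of Algorithm 1 at $x$, starting from $(y,v)$. Denote the result by $T_x(u)=(x,y^+,v^+)$, and let $z^+=(x,y^+)$. Thus

$$
u_0=T_{x_0}(x_0,y_0,v_0),\qquad u_{k+1}=T_{x_{k+1}}(u_k).
$$

The first lemma records the classical rates of the two solvers.

**Lemma 1.** *We have $\|y^+-y^*(x)\|\le\theta_y\|y-y^*(x)\|$ and $\|v^+-\bar v(z^+)\|\le\theta_v\|v-\bar v(z^+)\|$.*

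*Proof.* The map $y\mapsto y-\alpha\nabla_yg(x,y)$ fixes $y^*(x)$, and its Jacobian $I-\alpha H$ has norm at most $1-\alpha\mu$. This gives the first bound.

For the second, write $H=H(z^+)$, $e=v-\bar v(z^+)$, $e^+=v^+-\bar v(z^+)$ and $\|e\|_H^2=e^\top He$. The standard CG estimate [12, Theorem 38.5] is $\|e^+\|_H\le2\gamma^N\|e\|_H$. Hence $\|e^+\|\le2\sqrt\kappa\,\gamma^N\|e\|$.

The other term in $\theta_v$ is needed only for Corollary 1. It is also classical [11], and we recall the argument. By [12, Theorem 38.3], $\|e^+\|_H\le\|P(H)e\|_H$ for every polynomial $P$ of degree at most $N$ with $P(0)=1$. Since $\cos 2jt$ is a polynomial of degree $j$ in $\sin^2t$, one such $P$ is defined by

$$
P(L\sin^2t)=\frac{1+2\sum_{j=1}^N\cos2jt}{2N+1}=\frac{\sin((2N+1)t)}{(2N+1)\sin t}.
$$

It satisfies $\lambda P(\lambda)^2\le L/(2N+1)^2$ on $[0,L]$. Therefore $\mu\|e^+\|^2\le\|e^+\|_H^2\le L\|e\|^2/(2N+1)^2$. ∎

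We now equip the states with the norm

$$
\|(z,v)\|_w=A\|z\|+L\|v\|.
$$

**Lemma 2.** *Suppose $\theta_v\le1$, and let $\theta=\max\{3\theta_y,\theta_v\}$. For every point $x$ and every state $u=(x',y,v)$,*

$$
\begin{aligned}
\text{(i)}\quad&\|h(u)-\nabla\Phi(x)\|\le\|u-u^*(x)\|_w,\\
\text{(ii)}\quad&\|u^*(x')-u^*(x)\|_w\le2L_\Phi\|x'-x\|,\\
\text{(iii)}\quad&\|T_x(u)-u^*(x)\|_w\le3A\theta_y\|y-y^*(x)\|+L\theta_v\|v-v^*(x)\|\le\theta\,\|u-u^*(x)\|_w .
\end{aligned}
$$

*Proof.* Write $y^*,z^*,v^*$ for the values at $x$. For any $z,z'$,

$$
H(z)\big(\bar v(z)-\bar v(z')\big)=\nabla_yf(z)-\nabla_yf(z')-\big(H(z)-H(z')\big)\bar v(z').
$$

By (4), $\bar v$ is therefore Lipschitz with constant $(L+\rho M/\mu)/\mu=c$.

(i) Let $z=(x',y)$. By (3) and Proposition 1,

$$
h(u)-\nabla\Phi(x)=\nabla_xf(z)-\nabla_xf(z^*)-\big(J(z)-J(z^*)\big)v^*-J(z)(v-v^*).
$$

Its norm is at most $(L+\tau M/\mu)\|z-z^*\|+L\|v-v^*\|$, and $L+\tau M/\mu\le A$.

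(ii) The map $x\mapsto z^*(x)$ is $(1+\kappa)$-Lipschitz and $\bar v$ is $c$-Lipschitz. So $u^*$ is Lipschitz with constant

$$
(1+\kappa)(A+Lc)=(1+\kappa)\Big(L+2Lc+\frac{\tau M}\mu\Big).
$$

This is at most $2L_\Phi$, because $1+\kappa\le2\kappa$ and the definition of $L_\Phi$ can be regrouped as

$$
L_\Phi=(1+\kappa)(L+Lc)+(\kappa+M)\frac{\tau M}\mu .
$$

(iii) CG aims at $\bar v(z^+)$, which lies within $c\|y^+-y^*\|$ of $v^*$. By Lemma 1 and the triangle inequality,

$$
\|v^+-v^*\|\le\theta_v\|v-\bar v(z^+)\|+\|\bar v(z^+)-v^*\|\le\theta_v\|v-v^*\|+2c\|y^+-y^*\|.
$$

Hence $\|T_x(u)-u^*(x)\|_w\le(A+2Lc)\|y^+-y^*\|+L\theta_v\|v-v^*\|$. The first inequality in (iii) follows from $Lc\le A$ and Lemma 1. The second follows from $\|y-y^*\|\le\|z-z^*\|$. ∎

### A.3 Proof of Theorem 1

Let $h_k=h(u_k)$ and $r_k=\|u_k-u^*(x_k)\|_w$. Note that $2L_\Phi\beta=\frac14$. By (iii), the triangle inequality and (ii),

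$$
r_{k+1}\le\theta\,\|u_k-u^*(x_{k+1})\|_w\le\theta\big(r_k+\tfrac14\|h_k\|\big). \tag{7}
$$

Since $\theta\le\frac34$, we have $r_{k+1}\le\frac34r_k+\frac14\cdot\frac34\|h_k\|$. Convexity of the square gives

$$
4r_{k+1}^2\le3r_k^2+\tfrac9{16}\|h_k\|^2. \tag{8}
$$

Applying (i) to $u=u^*(x')$ and then (ii) shows that $\nabla\Phi$ is $2L_\Phi$-Lipschitz. The descent lemma, multiplied by $2/\beta=16L_\Phi$, therefore reads

$$
\begin{aligned}
16L_\Phi\big(\Phi(x_{k+1})-\Phi(x_k)\big)&\le-2\langle\nabla\Phi(x_k),h_k\rangle+\tfrac14\|h_k\|^2\\
&=\|h_k-\nabla\Phi(x_k)\|^2-\|\nabla\Phi(x_k)\|^2-\tfrac34\|h_k\|^2 .
\end{aligned} \tag{9}
$$

By (i), $\|h_k-\nabla\Phi(x_k)\|^2\le r_k^2$. Adding (8) and (9) yields

$$
\|\nabla\Phi(x_k)\|^2\le V_k-V_{k+1},\qquad\text{where }V_k=16L_\Phi\big(\Phi(x_k)-\inf\Phi\big)+4r_k^2\ge0. \tag{10}
$$

Thus $\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le16L_\Phi\Delta_\Phi+4r_0^2$. Finally, (iii) and the Cauchy–Schwarz inequality give $r_0^2\le\delta\Delta_0$. This proves (5). ∎

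### A.4 Proof of Corollary 1

Here $\theta_y\le e^{-2}<\frac16$ and $\theta_v<\frac12$. So (7)–(10) hold with $\theta\le\frac12$, and $r_0^2\le\delta\Delta_0\le A^2\Delta_0/2$. This bound on $r_0^2$ can be of order $\kappa^4$, so we use (10) only from iteration $m$ on.

Lemma 1 and (4) give $\|v_k^N\|\le\frac12\|v_k^0\|+\frac{3M}{2\mu}$. Since $\|v_0\|\le M/\mu+\sqrt{\Delta_0}$, induction gives $\|v_k^N\|\le3M/\mu+\sqrt{\Delta_0}$. By (3) and (4), $\|h_k\|\le B$ and $\|\nabla\Phi(x_k)\|\le(1+\kappa)M\le B$ for all $k$. Now (7) gives $r_{k+1}\le r_k/2+B/8$, and therefore

$$
r_m\le2^{-m}r_0+\frac B4\le L\sqrt{\Delta_0/2}+\frac B4\le B .
$$

For $k<m$, use (9) with $\|h_k-\nabla\Phi(x_k)\|\le2B$. For $k\ge m$, use (10). The values of $\Phi$ telescope, and

$$
\sum_{k=0}^\infty\|\nabla\Phi(x_k)\|^2\le16L_\Phi\Delta_\Phi+4mB^2+4r_m^2\le16L_\Phi\Delta_\Phi+4(m+1)B^2 .
$$

We have $L_\Phi=\mathcal O(\kappa^3)$ and $(m+1)B^2=\mathcal O(\kappa^2\log(2\kappa))$, which proves (6).

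Consequently $K=\mathcal O(\kappa^3\epsilon^{-1})$ iterations suffice. Each uses two partial gradients of $f$, $D$ partial gradients of $g$, one Jacobian-vector product and at most $N+1$ Hessian-vector products. The four complexities follow. ∎

### A.5 Proof of Proposition 2

Take $p=q=1$, $\mu=1/\kappa$, and

$$
f(x,y)=1-\cos y,\qquad g(x,y)=\tfrac\mu2y^2-\tfrac12xy .
$$

Assumptions 1–3 hold with $L=M=1$ and $\tau=\rho=0$. We have $L_\Phi=(1+\kappa)^2$ and $\Phi(x)=1-\cos(\kappa x/2)$.

Start from $x_0=v_0=0$ and $y_0=t>0$, so that $\Delta_\Phi=0$ and $\Delta_0=t^2$. Then $y_0^D=\theta_yt$. CG is exact in dimension one, so $v_0^N=\kappa\sin(\theta_yt)$ and $x_1=-\frac{\beta\kappa}2\sin(\theta_yt)$. Hence

$$
\lim_{t\to0}\frac{|\Phi'(x_1)|}{t}=\frac{\beta\kappa^3\theta_y}{8}=\frac{\kappa^3\theta_y}{64(1+\kappa)^2}\ge\frac{\kappa\theta_y}{144}.
$$

Inequality (2) with $K=2$ requires $|\Phi'(x_1)|\le\sqrt5\,t$. Therefore $\theta_y\le144\sqrt5/\kappa\le322/\kappa$. On the other hand, $\theta_y\ge(1-1/\kappa)^D\ge e^{-2D/\kappa}$ for $\kappa\ge2$. Taking logarithms gives the claim. ∎
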